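# On the order of necessary conditions that follow from minimality on subspaces of bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For finite-dimensional problems with $q$ equality constraints that satisfy the Mangasarian–Fromovitz condition, and for every $\beta\ge2$, we find the least $k$, independent of the numbers of variables and inequalities, such that local minimality on all $k$-dimensional affine subspaces through a point excludes descent of order $\beta$. Such a $k$ exists exactly when $\beta\le2$ in Sadygov's nondifferentiable class, $\beta<3$ for smooth problems, $\beta\le9/2$ for smooth problems with independent constraint gradients, and $\beta\le5$ if strict complementarity holds as well. The order $9/2$ comes from an error bound for cubic polynomials that are nonnegative on a polytope.*

**Keywords.** weak local minimum, higher order necessary conditions, sublinear function, error bound, Peano's example.

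**Mathematics Subject Classification (2020):** 90C46 · 49K27 · 90C30

## 1 Introduction

Peano's function $(y-x^2)(y-2x^2)$ has a local minimum at the origin on every line through it, but decreases with order four along a parabola [7]. For this reason optimality conditions are derived along curves: parabolas for the second order [4], and longer expansions for higher orders [5], [10]. For unconstrained problems, tests at degenerate critical points are given in [6], minimality up to third order is characterized in [3], and local minima of cubic polynomials are characterized in [1].

Sadygov [11] replaces curves by subspaces. He calls a point a weak local minimum if it is a local minimum on every finite-dimensional affine subspace through it. His Theorem 5.1 gives a second order necessary condition at such points, for nondifferentiable data whose first order terms are sublinear.

We determine how far this result can be improved in two directions, by bounding the dimension of the subspaces and by raising the order of the conclusion. With $q$ equality constraints and no set constraint, dimension $q+2$ suffices for Sadygov's condition. In his class, however, no fixed dimension excludes descent of any order above 2. For smooth problems the limiting order is 3, 9/2 or 5, according to the regularity of the constraints. Theorem 5.3 gives the exact dimension for every order $\beta\ge2$, including the limiting ones.

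For example, a smooth function on $\mathbb R^n$ with a local minimum at 0 on every plane through 0 satisfies $f(x)\ge f(0)-o(|x|^5)$. Replacing planes by subspaces of any fixed dimension does not raise the exponent 5.

The second order arguments below are standard ones [2], [4], [11], with the dimensions counted. The positive result under strict complementarity is close to the classical tests [6]. The parts that appear to be new are the impossibility results (Theorem 5.2), the order 9/2 (Theorem 4.3) and the exact dimensions. We also prove an error bound for cubic polynomials (Theorem 3.1), whose counterpart for quadratic functions on polytopes is due to Luo and Sturm [9].

## 2 Classes of problems and $k$-minima

Let $X$ be a real Banach space, $m,q\ge0$ and $I=\{0,1,\dots,m\}$. Consider the problem

$$f_0(x)\to\min,\qquad f_i(x)\le0\quad(i=1,\dots,m),\qquad F(x)=0,\tag{2.1}$$

where $F$ takes values in $\mathbb R^q$. The point under study is 0, and $F(0)=0$, $f_i(0)=0$ for $i\in I$. As in [11], we assume that

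$$f_i(x)=\varphi_i^1(x)+\varphi_i^2(x)+o(\|x\|^2),\qquad F(x)=\Lambda x+S(x)+o(\|x\|^2).\tag{2.2}$$

Here the $\varphi_i^1$ are continuous and sublinear, while the $\varphi_i^2$ and $S$ are continuous and positively homogeneous of degree 2. The mapping $F$ is strictly differentiable at 0 with surjective derivative $\Lambda$. The Mangasarian–Fromovitz condition requires a vector $\bar v$ such that

$$\Lambda\bar v=0,\qquad\varphi_i^1(\bar v)<0\quad(i=1,\dots,m).\tag{2.3}$$

We call 0 a *$k$-minimum* if, for every linear subspace $L$ with $\dim L\le k$, it is a local minimum of $f_0$ among the feasible points of $L$. The neighbourhood may depend on $L$. Thus a weak local minimum in the sense of [11] is a $k$-minimum for all $k$.

The problem has *descent of order $\beta$* if there are $\delta>0$ and nonzero feasible points $x^\nu\to0$ with $f_0(x^\nu)\le-\delta\|x^\nu\|^\beta$. Absence of such descent means that $f_0(x)\ge-o(\|x\|^\beta)$ on the feasible set.

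We distinguish four classes $\mathcal P_1\supset\mathcal P_2\supset\mathcal P_3\supset\mathcal P_4$. In each of them $X=\mathbb R^n$, with $n$ and $m$ arbitrary.

- $\mathcal P_1$: the assumptions above hold, including (2.3).
- $\mathcal P_2$: in addition, the data are $C^\infty$ near 0.
- $\mathcal P_3$: in addition, the gradients at 0 of all $m+q$ constraints are linearly independent.
- $\mathcal P_4$: in addition, $f_0'(0)+\sum_{i=1}^m\lambda_if_i'(0)+\Lambda^*y^*=0$ for some $y^*$ and some $\lambda_1,\dots,\lambda_m>0$.

Let $k_j(q,\beta)$ be the least $k$ such that no problem in $\mathcal P_j$ with $q$ equality constraints has both a $k$-minimum at 0 and descent of order $\beta$. If there is no such $k$, put $k_j(q,\beta)=\infty$. This quantity is nondecreasing in $\beta$, and $k_1\ge k_2\ge k_3\ge k_4$.

Two known results will be used. By Hoffman's lemma [8], the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation. By Lyusternik's theorem [2], the distance from $x$ near 0 to $F^{-1}(0)$ is at most a constant times $|F(x)|$. Fix a $q$-dimensional subspace $V$ with $\Lambda V=\mathbb R^q$. For any finite-dimensional $L\supset V$, Lyusternik's theorem applied to $F|_L$ gives

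$$\operatorname{dist}\big(x,\;L\cap F^{-1}(0)\big)\le C|F(x)|\qquad\text{for }x\in L\text{ near }0.\tag{2.4}$$

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ stays between two positive constants.

## 3 On cubic polynomials that are nonnegative on a polytope

A cone is called simplicial if it is generated by linearly independent vectors. The coefficients of these vectors serve as nonnegative coordinates on it.

**Lemma 3.1** *Let $K$ be a polyhedral cone, $\ell$ a linear form nonnegative on $K$, and $Q$ a quadratic form nonnegative on $K\cap\ker\ell$. Then $K$ is a finite union of simplicial cones, on each of which the coordinates split into three groups $(a,b,c)$, possibly empty, so that*

$$\ell(a,b,c)=\sum_i c_i,\qquad Q(a,b,0)=B(a,b)+Q(0,b,0).$$

*Here $B$ is bilinear, and $B(a,b)\ge0$ and $Q(0,b,0)\ge\kappa|b|^2$ for $a,b\ge0$.*

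**Proof.** By Carathéodory's theorem we may assume that $K$ is simplicial. The generators on which $\ell>0$, scaled so that $\ell=1$, give the coordinates $c$. It remains to subdivide the face spanned by the other generators. Identify this face with $\mathbb R^d_+$ and write $Q(x)=\langle Mx,x\rangle$ on it, with $M$ symmetric.

Every zero of $Q$ minimizes $Q$ on $\mathbb R^d_+$. Hence the zero set is

$$Z=\{x\ge0:\ x_j(Mx)_j=0\text{ for all }j\}.$$

The equations $x_j=0$ and $(Mx)_j=0$ cut $\mathbb R^d_+$ into a fan of pointed cones, and $Z$ is a union of cones of this fan. Take the barycentric subdivision. Each of its cones is generated by vectors $v_i$ in the relative interiors of a chain $\sigma_1\subset\dots\subset\sigma_r$ of nonzero cones of the fan.

A point whose last nonzero coordinate has index $i$ lies in the relative interior of $\sigma_i$. It therefore belongs to $Z$ exactly when $\sigma_i\subset Z$, and such indices form an initial segment. Call the corresponding coordinates $a$ and the rest $b$. On this cone $Q$ vanishes exactly when $b=0$. This gives the stated form of $Q$ and, by compactness, the bound $Q(0,b,0)\ge\kappa|b|^2$. Finally, $Q(a,\varepsilon b,0)\ge0$ for all $\varepsilon>0$ implies $B(a,b)\ge0$. ∎

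**Theorem 3.1** *Let $P$ be a polynomial of degree at most 3 that is nonnegative on a polytope $\Delta$, and let $Z=\{u\in\Delta:P(u)=0\}$ be nonempty.*

*(i) The set $Z$ is a finite union of polytopes, and $P(u)\ge\kappa\operatorname{dist}(u,Z)^3$ on $\Delta$.*

*(ii) For $u\in Z$, the cone of feasible directions of $\Delta$ at $u$ is a finite union of simplicial cones with coordinates $(a,b,c)$ having the following properties. The function $P_0(a)=P(u+(a,0,0))$ is a cubic form, its zero set $Z_0$ in $\{a\ge0\}$ is a finite union of polyhedral cones, and for small $a,b,c\ge0$*

$$P(u+(a,b,c))\ge\kappa\big(\operatorname{dist}(a,Z_0)^3+|b|^2+|c|\big).\tag{3.1}$$

**Proof.** We use induction on $\dim\Delta$, the case of a point being trivial. Translate $u\in Z$ to the origin, so that near 0 the polytope coincides with a polyhedral cone $K$. Write $P=\ell+Q+R$, with terms homogeneous of degrees 1, 2 and 3. Then $\ell\ge0$ on $K$ and $Q\ge0$ on $K\cap\ker\ell$. Fix one of the cones given by Lemma 3.1. On it $P_0(a)=R(a,0,0)$ is a nonnegative cubic form.

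Near 0 we have $\partial P/\partial c_i\ge1/2$, so

$$P(a,b,c)\ge P(a,b,0)+\tfrac12\sum_ic_i.$$

For small $x=(a,b,0)$ we have $0\le P(2x)=4Q(x)+8R(x)$. Hence

$$P(a,b,0)\ge\tfrac12Q(x)\ge\kappa|b|^2.$$

The second difference $P(a,2b,0)-2P(a,b,0)+P(a,0,0)$ is $O(|b|^2)$, and $P(a,2b,0)\ge0$. Hence

$$2P(a,b,0)\ge P_0(a)-C|b|^2.$$

Together, these three inequalities give

$$P(a,b,c)\ge\kappa\big(P_0(a)+|b|^2+|c|\big).$$

The simplex $\{a\ge0:\sum a_i=1\}$ has dimension less than $\dim\Delta$. If $P_0$ has no zero on it, then $Z_0=\{0\}$ and $P_0(a)\ge\kappa|a|^3$. Otherwise the induction hypothesis and homogeneity show that $Z_0$ is a finite union of polyhedral cones and that $P_0(a)\ge\kappa\operatorname{dist}(a,Z_0)^3$. This proves (ii).

Near $u$, the part of $Z$ in the chosen cone is therefore $Z_0\times\{0\}\times\{0\}$. By (3.1), both assertions of (i) hold in a small cube centred at $u$. The interiors of finitely many such cubes cover $Z$, and $P$ has a positive lower bound on the rest of $\Delta$. This proves (i). ∎

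The polynomial $x^3$ on $[0,1]$ shows that the exponent is exact. In degree 4 there is no exponent independent of the dimension: the familiar polynomial $\sum_{j<n}(x_{j+1}-x_j^2)^2+x_n^2$ vanishes only at 0 and equals $x_1^{2^n}$ along a curve.

**Lemma 3.2** *Let $P$ be a polynomial of degree at most 3 that is nonnegative on a polytope $\Delta$, with zero set $Z\subset\Delta$. Let $\Psi$ be a polynomial nonnegative on $Z$. Then for small $r>0$*

$$\min_\Delta\,(P/r+\Psi)\ge-C\sqrt r.$$

*The right side can be replaced by $-o(\sqrt r)$ under the following condition:*

*(H) if $u\in Z$, $\Psi(u)=0$, and $e$ is a feasible direction of $\Delta$ at $u$ with $P(u+\tau e)=O(\tau^3)$, then $\Psi'(u)e\ge0$.*

**Proof.** We may assume $Z\ne\emptyset$. With $d=\operatorname{dist}(\cdot,Z)$, Theorem 3.1 gives

$$P/r+\Psi\ge\kappa d^3/r-Cd\ge-C\sqrt r.\tag{3.2}$$

Let (H) hold, and suppose that $P(u^\nu)/r+\Psi(u^\nu)\le-\delta\sqrt r$ for some $\delta>0$ and some sequences $u^\nu\in\Delta$, $r=r_\nu\to0$. By (3.2), $d(u^\nu)=O(\sqrt r)$. Since $\Psi\ge-Cd$, it follows that $P(u^\nu)=O(r^{3/2})$. Passing to a subsequence, we have $u^\nu\to u\in Z$, $\Psi(u)=0$, and $u^\nu=u+(a,b,c)$ in a single cone from Theorem 3.1(ii).

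By (3.1), $|b|+|c|=o(\sqrt r)$, and there are points $a'\in Z_0$ with $|a-a'|=O(\sqrt r)$. Put $\psi(a)=\Psi(u+(a,0,0))$ and $\mu=\psi'(0)$. For large $\nu$,

$$\psi(a)\le-\tfrac12\delta\sqrt r.\tag{3.3}$$

By (H), the linear form $\mu$ is nonnegative on $\{a\ge0\}$. We may assume that all the points $a'$ lie in one polyhedral cone $Z_1\subset Z_0$. Hoffman's lemma gives $a''\in Z_1$ with $\mu(a'')=0$ and $|a'-a''|\le C\mu(a')$. Thus $|a-a''|\le C(\mu(a)+\sqrt r)$. Also $a''\to0$, so $u+(a'',0,0)\in Z$ and $\psi(a'')\ge0$. Consequently

$$\psi(a)=\psi(a'')+\mu(a)+o(|a-a''|)\ge(1-o(1))\,\mu(a)-o(\sqrt r)\ge-o(\sqrt r),$$

which contradicts (3.3). ∎

## 4 Necessary conditions for a $k$-minimum

Let $H=\{h:\Lambda h=0,\ \varphi_i^1(h)\le0\text{ for }i\in I\}$. A *multiplier* is a pair $(\lambda,y^*)$ such that $\lambda_i\ge0$, $\sum_{i\in I}\lambda_i=1$ and $\sum_{i\in I}\lambda_ip_i+\Lambda^*y^*=0$ for some $p_i\in\partial\varphi_i^1(0)$. Following [11], put

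$$\mathcal L_{\lambda,y^*}(h)=\sum_{i\in I}\lambda_i\varphi_i^2(h)+\langle y^*,S(h)\rangle,\qquad E(h)=\sup_{(\lambda,y^*)}\mathcal L_{\lambda,y^*}(h),$$

where the supremum is over all multipliers and $\sup\emptyset=-\infty$.

**Theorem 4.1** *Let $X$ be a Banach space, and let the data be as in (2.2). If 0 is a $(q+2)$-minimum of (2.1), then multipliers exist and $E(h)\ge0$ for all $h\in H$.*

**Proof.** We first recall the duality formula used in [11]:

$$E(h)=\inf\Big\{\max_{i\in I}\big(\varphi_i^1(\xi)+\varphi_i^2(h)\big):\ \Lambda\xi+S(h)=0\Big\}.\tag{4.1}$$

The maximum in (4.1) equals the maximum of $\langle p,\xi\rangle+\sum\lambda_i\varphi_i^2(h)$ over the pairs $(p,\lambda)$ with $\lambda$ in the unit simplex and $p\in\sum\lambda_i\partial\varphi_i^1(0)$. These pairs form a convex weak\* compact set, so the minimax theorem [12] allows us to interchange the infimum and the maximum. The infimum of $\langle p,\xi\rangle$ is $-\infty$ unless $p=-\Lambda^*y^*$, and in that case it equals $\langle y^*,S(h)\rangle$. This proves (4.1).

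Suppose that $E(h)<0$ for some $h\in H$. Choose an admissible $\xi$ in (4.1) for which the maximum is negative, and put $L=V+\operatorname{span}\{h,\xi\}$. Since $F(th+t^2\xi)=o(t^2)$, estimate (2.4) gives points $x(t)=th+t^2\xi_t\in L$ with $F(x(t))=0$ and $\xi_t\to\xi$ as $t\downarrow0$. By sublinearity, for all $i\in I$ and small $t>0$,

$$f_i(x(t))\le t\varphi_i^1(h)+t^2\big(\varphi_i^1(\xi)+\varphi_i^2(h)\big)+o(t^2)<0.$$

This is impossible because $\dim L\le q+2$. Taking $h=0$ shows that multipliers exist. ∎

In contrast with [11, Theorem 5.1], the infimum in (4.1) need not be attained, and the multipliers do not depend on a subspace.

**Theorem 4.2** *Let 0 be a $(q+2)$-minimum. For feasible $x\to0$ we have $f_0(x)\ge-o(|x|^2)$ in the class $\mathcal P_1$, and $f_0(x)\ge-C|x|^3$ in the class $\mathcal P_2$.*

**Proof.** The multipliers form a nonempty compact set. Each satisfies $\sum_{i\in I}\lambda_i\varphi_i^1(\bar v)\ge0$, so (2.3) gives a uniform bound $\lambda_0\ge\kappa$. For feasible $x$ and every multiplier,

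$$\lambda_0f_0(x)\ge\sum_{i\in I}\lambda_if_i(x)+\langle y^*,F(x)\rangle\ge\mathcal L_{\lambda,y^*}(x)-o(|x|^2).\tag{4.2}$$

Suppose that $f_0(x^\nu)\le-\delta|x^\nu|^2$ for nonzero feasible $x^\nu\to0$. Any limit point $h$ of $x^\nu/|x^\nu|$ belongs to $H$, and (4.2) gives $E(h)\le-\kappa\delta$. This contradicts Theorem 4.1.

In $\mathcal P_2$ the remainder in (4.2) is $O(|x|^3)$, uniformly over the multipliers. Let $x$ be feasible with $f_0(x)<0$. Then $\varphi_i^1(x)\le C|x|^2$ for $i\in I$, and $|\Lambda x|\le C|x|^2$. Hoffman's lemma gives $h\in H$ with $|x-h|\le C|x|^2$. Choose a multiplier with $\mathcal L_{\lambda,y^*}(h)\ge0$. Since $\mathcal L_{\lambda,y^*}$ is a quadratic form, $\mathcal L_{\lambda,y^*}(x)\ge-C|x|^3$, and (4.2) completes the proof. ∎

**Lemma 4.1** *Let the problem belong to $\mathcal P_2$, and let $p$ be a positive integer. Suppose that a $C^\infty$ arc $x(t)$ with $x(0)=0$ is feasible and satisfies $f_0(x(t))\le-\delta t^p$ for small $t>0$, where $\delta>0$. Then 0 is not a $(q+p)$-minimum.*

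**Proof.** Add $\varepsilon t^p\bar v$ to the Taylor polynomial of $x(t)$ of degree $p$, and call the result $\hat x(t)$. Its $p$ coefficients, together with $V$, span a subspace $L$ of dimension at most $q+p$. We have $F(\hat x(t))=o(t^p)$. By (2.4), $L$ contains zeros of $F$ of the form $\tilde x(t)=x(t)+\varepsilon t^p\bar v+o(t^p)$. At these points

$$f_i(\tilde x(t))=f_i(x(t))+\varepsilon t^pf_i'(0)\bar v+o(t^p),\qquad i\in I.$$

For a small fixed $\varepsilon>0$, all these values are negative when $t>0$ is small. ∎

**Theorem 4.3** *For a problem in $\mathcal P_3$ and feasible $x\to0$, the following statements hold.*

*(a) If 0 is a $(q+3)$-minimum, then $f_0(x)\ge-C|x|^4$.*

*(b) If 0 is a $(q+4)$-minimum, then $f_0(x)\ge-C|x|^{9/2}$.*

*(c) If 0 is a $(q+5)$-minimum, then $f_0(x)\ge-o(|x|^{9/2})$.*

*(d) In $\mathcal P_4$, the exponent $9/2$ in (b) and (c) can be replaced by 5.*

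**Proof.** By the inverse function theorem, the feasible set near 0 is the image of a neighbourhood of 0 in $K=\mathbb R^m_+\times\mathbb R^{n-m-q}$ under a smooth embedding $\Theta$ with $\Theta(0)=0$. The first $m$ coordinates are $-f_1,\dots,-f_m$. It suffices to estimate $g=f_0\circ\Theta$ on $K$. By Lemma 4.1, a $(q+p)$-minimum has the following property:

$(A_p)$ there is no polynomial arc $x(r)$ with $x(0)=0$ that lies in $K$ and satisfies $g(x(r))\le-\delta r^p$ for small $r>0$, with $\delta>0$.

Let $g_j$ be the Taylor term of $g$ of degree $j$. Applying $(A_3)$ to rays, we find that $g_1\ge0$ on $K$ and $g_2\ge0$ on $K\cap\ker g_1$. We may therefore work in one of the cones of Lemma 3.1, with $\ell=g_1$ and $Q=g_2$. Near 0 we have $g(a,b,c)\ge g(a,b,0)$, so we set $c=0$ and omit it.

(a) Applied to rays again, $(A_3)$ gives $g_3(a,0)\ge0$. Hence for small $x=(a,b)$

$$g(x)\ge\kappa|b|^2-C|b|\,|x|^2-C|x|^4.\tag{4.3}$$

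The right side is at least $-C|x|^4$.

(b) By (4.3), small points with $g(x)<0$ satisfy $a\ne0$ and $|b|\le C|a|^2$. Each such point has the form $x=(r\alpha,r^2\xi)$, where $r=\sum a_i\asymp|x|$ and $u=(\alpha,\xi)$ belongs to a fixed polytope

$$\Delta=\Big\{(\alpha,\xi):\ \alpha\ge0,\ \sum\alpha_i=1,\ 0\le\xi_j\le M\Big\}.$$

Taylor's formula gives, uniformly on $\Delta$,

$$g(r\alpha,r^2\xi)=r^3P(u)+r^4\Psi(u)+r^5\Xi(u)+O(r^6).\tag{4.4}$$

Here $\Psi$ and $\Xi$ are polynomials, and

$$P(\alpha,\xi)=B(\alpha,\xi)+g_3(\alpha,0)$$

has degree at most 3 and is nonnegative on $\Delta$. Applying $(A_4)$ to the parabolas $(r\alpha,r^2\xi)$ shows that $\Psi\ge0$ wherever $P=0$. The first part of Lemma 3.2 now gives $g\ge-Cr^{9/2}$.

(c) It is enough to verify (H). Suppose that $u$ and $e$ violate it, so that $\Psi'(u)e<0$. Replace $u$ by $u+Dre$ in (4.4), where $D>0$ is fixed. This gives a polynomial arc that lies in $K$ for small $r$, and along it

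$$g=r^5\big(D\,\Psi'(u)e+\Xi(u)\big)+O(r^6).$$

For large $D$ this contradicts $(A_5)$.

(d) In $\mathcal P_4$ we have $g_1(x)=\sum_{i=1}^m\lambda_ix_i$ with all $\lambda_i>0$, so $K_0=K\cap\ker g_1$ is a subspace. The form $g_2$ is positive semidefinite on $K_0$ and vanishes at $(a,0)$. Hence $B=0$. Both rays through $\pm(a,0)$ lie in $K$, and $(A_3)$ gives $g_3(a,0)=0$. Thus $P\equiv0$.

Now $(A_4)$ implies $\Psi\ge0$ on $\Delta$, so that $g\ge-Cr^5$. If $(A_5)$ holds, then also $\Xi\ge0$ on the zero set of $\Psi$. Given $\varepsilon>0$, we have $\Xi\ge-\varepsilon$ on a neighbourhood of that set, and $\Psi$ has a positive lower bound on the rest of $\Delta$. Therefore $\Psi+r\Xi\ge-\varepsilon r$ for small $r$, and $g\ge-o(r^5)$. ∎

**Corollary 4.1** *If a $C^\infty$ function $f$ on $\mathbb R^n$ has a 2-minimum at 0, then $f(x)\ge f(0)-o(|x|^5)$.*

**Proof.** Here $f'(0)=0$, and we can take $\Theta$ to be the identity. The proof of (d) uses only rays and the parabolas $(r\alpha,r^2\xi)$. Each of these lies in a plane through 0. ∎

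## 5 On the exactness of the dimensions and the orders

We say that linear forms $\ell_0,\dots,\ell_k$ *form a scale* along a sequence if they are eventually nonzero on it and $\ell_{j+1}/\ell_j\to0$ for $j<k$.

**Lemma 5.1** *Suppose that $\ell_0,\dots,\ell_k$ form a scale along every sequence of feasible points tending to 0 on which $f_0<0$. Then 0 is a $k$-minimum.*

**Proof.** Otherwise one such sequence lies in a subspace of dimension at most $k$. On that subspace there is a nontrivial relation $\sum c_j\ell_j=0$. Let $j$ be the least index with $c_j\ne0$. Dividing by $\ell_j$ and passing to the limit gives $c_j=0$, a contradiction. ∎

**Theorem 5.1** *For $q\ge0$ and every integer $p\ge2$ we have $k_4(q,p)\ge q+p$. Moreover, $k_3(q,9/2)\ge q+5$.*

**Proof.** In the variables $t,y_2,\dots,y_{p+q}$ consider the problem

$$\sum_{i=2}^p(y_i-t^i)-\tfrac12t^p\to\min,\qquad y_i\ge t^i\quad(2\le i\le p),\qquad y_i=t^i\quad(p<i\le p+q).$$

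It belongs to $\mathcal P_4$ and has descent of order $p$ along the curve $y_i=t^i$. At small feasible points with $f_0<0$ we have $t\ne0$ and $|y_i|\asymp|t|^i$ for all $i$. Hence the $p+q$ coordinates form a scale, and 0 is a $(q+p-1)$-minimum.

For the second assertion take $p=5$, add a variable $v\ge0$, and replace the term $-\frac12t^5$ by $v^3-vt^3$. The new problem belongs to $\mathcal P_3$. On the curve $y_i=t^i$, $v=\frac12t^{3/2}$ its objective equals $-\frac38t^{9/2}$.

At a feasible point with $f_0<0$ we have $t>0$, $v<t^{3/2}$ and $0\le y_i-t^i<t^{9/2}$ for $i\le5$. As $t\to0$, this gives $y_i\sim t^i$ for $i\ne5$ and $t^5\le y_5\le2t^{9/2}$. Thus $t,y_2,\dots,y_{q+5}$ form a scale, and 0 is a $(q+4)$-minimum. ∎

Let $1\le k<N$. For $x=(x_0,\dots,x_N)\in\mathbb R^{N+1}$, with the Euclidean norm, put

$$Tx=(x_1,\dots,x_N,0),\qquad W(x)=|x|^2|Tx|^2-\langle x,Tx\rangle^2.$$

Then $W$ is a nonnegative form of degree 4.

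**Lemma 5.2** *If $x_k\ne0$ and $W(x)=o(|x|^2x_k^2)$ along a sequence, then $x_0,\dots,x_k$ form a scale along it.*

**Proof.** By homogeneity we may assume $|x|=1$. Put $s=\langle x,Tx\rangle$. Then $|s|\le1$ and $|Tx-sx|^2=W(x)\to0$. With $x_{N+1}=0$, induction on $j$ gives

$$x_j=s^jx_0+O\big(\sqrt{W(x)}\big),\qquad0\le j\le N+1.$$

Since $|x|=1$, the number $|x_0|$ is eventually bounded away from zero. The case $j=N+1$ then gives $s\to0$. The case $j=k$ gives $x_k\sim s^kx_0$, so $s\ne0$ and $\sqrt{W(x)}=o(|s|^k)$. Hence $x_j\sim s^jx_0$ for all $j\le k$. ∎

**Theorem 5.2** *Let $k\ge1$ and $\eta>0$. There is a problem of each of the following kinds, without equality constraints, that has a $k$-minimum at 0 and descent of the stated order.*

*(a) Order $2+\eta$, in $\mathcal P_1$: the objective is a sublinear function plus a quadratic form, and there are no constraints.*

*(b) Order 3, in $\mathcal P_2$: the objective is linear, and there are seven polynomial inequalities of degree at most 3.*

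*(c) Order $9/2+\eta$, in $\mathcal P_3$: the objective is a polynomial of degree 4, and there is one linear inequality.*

*(d) Order $5+\eta$, in $\mathcal P_4$: the objective is a polynomial of degree 5, and there are no constraints.*

**Proof.** In each case we exhibit the descent and then verify the hypothesis of Lemma 5.1 for the coordinates $x_0,\dots,x_k$. For (a), (c) and (d), put $\varepsilon=\eta/(3k)$, choose $N>2k+1/\varepsilon$, and use the curve

$$\gamma(t)=t\,(1,t^\varepsilon,t^{2\varepsilon},\dots,t^{N\varepsilon}),\qquad t\downarrow0.$$

It satisfies $|\gamma(t)|\sim t$ and $|T\gamma(t)-t^\varepsilon\gamma(t)|=t^{1+(N+1)\varepsilon}$. Hence

$$W(\gamma(t))=O\big(t^{4+2(N+1)\varepsilon}\big)=o\big(t^{6+4k\varepsilon}\big).\tag{5.1}$$

(a) The set

$$\Gamma=\{x\in\mathbb R_+^{N+1}:\ x_j^2\le x_{j-1}x_{j+1}\text{ for }1\le j<N\}$$

is a closed convex cone, so the distance to it is sublinear. Put

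$$f_0(x)=\operatorname{dist}(x,\Gamma)+|x_N|-x_0x_k.$$

Since $\gamma(t)\in\Gamma$, we have $f_0(\gamma(t))=t^{1+N\varepsilon}-t^{2+k\varepsilon}\sim-t^{2+k\varepsilon}$.

Let $x\to0$ with $f_0(x)<0$, and let $x'$ be the nearest point of $\Gamma$. Then $x_k\ne0$ and $|x-x'|+|x_N|=o(|x_k|)$. Hence eventually $x'_k>0$, and $x'_N=o(x'_k)$. The inequalities defining $\Gamma$ show that all the $x'_j$ are positive and that the ratios $\rho_j=x'_{j+1}/x'_j$ are nondecreasing in $j$. Therefore $\rho_k^{N-k}\le x'_N/x'_k\to0$, and $\rho_j\to0$ for $j\le k$. In particular $x'_j\ge x'_k$ eventually for $j\le k$, so $x_j\sim x'_j$. This gives the required scale.

(b) We use the variables $x_0,\dots,x_{k+1},a,b,z$ and the quadratic forms

$$Q_0=x_1b+\sum_{j=1}^kx_{j+1}^2,\qquad Q_1=x_1a-x_0b-2\sum_{j=1}^kx_jx_{j+1},\qquad Q_2=-x_0a+\sum_{j=1}^kx_j^2.$$

For $x_0\ne0$ and $s=x_1/x_0$ they satisfy the identity

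$$Q_0+sQ_1+s^2Q_2=\sum_{j=1}^k(x_{j+1}-sx_j)^2.\tag{5.2}$$

Minimize $z$ subject to the seven inequalities

$$Q_0-x_0^3\le z,\qquad\pm Q_1-x_0^3\le z,\qquad Q_2-x_0^3\le z,\qquad x_1^2-x_0^2\le z,$$

$$12k\,x_0^3-x_{k+1}^2\le z,\qquad x_{k+1}^2-(12k+2)\,x_0^3\le z.$$

Condition (2.3) holds with $\bar v$ directed along the positive $z$-axis.

For small $t>0$, define $s>0$ by $s^{2k+2}=(12k+1)t$. Put $x_j=ts^j$ and $z=-t^3$, and determine $a$ and $b$ from $Q_2=Q_1=0$. Then $a,b=O(t)$, and $Q_0=0$ by (5.2). These points are feasible and give descent of order 3.

Conversely, at a feasible point with $z<0$ we have $|Q_1|<x_0^3$, so $x_0>0$. Also $|s|<1$ for $s=x_1/x_0$, and the sum in (5.2) is less than $3x_0^3$. The Cauchy–Schwarz inequality gives

$$|x_j-s^jx_0|\le\sqrt{3k}\;x_0^{3/2},\qquad j\le k+1.$$

The last two constraints give

$$2\sqrt{3k}\;x_0^{3/2}<|x_{k+1}|<\sqrt{12k+2}\;x_0^{3/2}.$$

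Hence $|s|^{k+1}\asymp x_0^{1/2}$. As the point tends to 0, we obtain $s\to0$ and $x_j\sim s^jx_0$ for $j\le k$, as required.

(c) Consider the problem

$$f_0(x,y)=y^3+W(x)-yx_0x_k^2\to\min,\qquad y\ge0.$$

For $x=\gamma(t)$ and $y=\frac12t^{3/2+k\varepsilon}$, estimate (5.1) gives $f_0\sim-\frac38t^{9/2+3k\varepsilon}$. At a feasible point with $f_0<0$ we have $y>0$, $x_k\ne0$ and $y^2<|x|^3$. Hence $W(x)<|x|^{5/2}x_k^2$, and Lemma 5.2 applies.

(d) Put

$$f_0(x)=W(x)-x_0^3x_k^2.$$

By (5.1), $f_0(\gamma(t))\sim-t^{5+2k\varepsilon}$. If $f_0(x)<0$, then $x_k\ne0$ and $W(x)<|x|^3x_k^2$. Lemma 5.2 applies again. ∎

In all these examples the second order terms are quadratic forms and the remainders in (2.2) are $O(|x|^3)$. They therefore also belong to the locally Lipschitz classes used in [11]. Adding a sufficiently high even power of the norm to $f_0$ makes the minimum strict on every subspace of dimension at most $k$, and preserves the descent.

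**Theorem 5.3** *For $q\ge0$ and $\beta\ge2$, the values $k_j(q,\beta)$ are as follows.*

| Class | $k_j=q+\lfloor\beta\rfloor$ | $k_j=\infty$ |
|---|---|---|
| $\mathcal P_1$: sublinear first order terms, condition (2.3) | $\beta=2$ | $\beta>2$ |
| $\mathcal P_2$: smooth, condition (2.3) | $2\le\beta<3$ | $\beta\ge3$ |
| $\mathcal P_3$: smooth, independent gradients | $2\le\beta<9/2$ | $\beta>9/2$ |
| $\mathcal P_4$: also strict complementarity | $2\le\beta\le5$ | $\beta>5$ |

*In the one remaining case, $k_3(q,9/2)=q+5$.*

**Proof.** Theorem 4.2 gives the finite upper bounds for $\beta<3$, and Theorem 4.3 gives those for $\beta\ge3$. By Theorem 5.1 and monotonicity,

$$k_j(q,\beta)\ge k_4(q,\lfloor\beta\rfloor)\ge q+\lfloor\beta\rfloor,\qquad k_3(q,9/2)\ge q+5.$$

For $q=0$ the infinite values follow from Theorem 5.2. For $q>0$, add to each example $q$ new variables that are constrained to vanish. This preserves the class, the $k$-minimum and the descent. ∎
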